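\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lf}{\mathcal{L}_f}
\newcommand{\Ls}{\mathcal{L}_s}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}

\title{Sharp criteria for stabilising singular pulses\\ by feedback in the small scale component}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study nondegenerate symmetric singular pulses in a general class of smooth, two-component, singularly perturbed reaction-diffusion systems. The control is noninvasive and linear, has finitely many delays, is independent of the small parameter, and measures and actuates only the small scale component. We determine exactly which pulses such a control can stabilise, and exactly which can be stabilised when it must also act pointwise in space. This extends a theorem of Veerman and Schneider on proportional control of a toy model, and corrects two of its statements. For the toy model, we also find the exact region in which Pyragas control with constant gains and finitely many delays stabilises the pulse up to translation.
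\end{abstract}

\begin{quotation}
\noindent\bfseries
A singular pulse consists of a narrow spike and a wide envelope. Strong damping of the spike is enough when the envelope is stable by itself. Otherwise, the spike has to be used to steer the envelope. We show when this can be done with a time delay, when it requires spatially nonlocal feedback, and when it cannot be done by linear feedback that is fixed on the scale of the spike.
\end{quotation}

\section{Introduction}

Localised pulses are among the basic patterns of reaction-diffusion systems. When two components diffuse at very different rates, the existence and the spectrum of such pulses can be analysed in detail \cite{DGK,VD,DV}, and many of them turn out to be unstable. Noninvasive feedback in the spirit of Pyragas \cite{Pyr} can change the stability of a pattern while leaving the pattern intact.

Veerman and Schneider \cite{VS} asked whether the singular pulses of a general class of systems can be stabilised in this way. Their main theorem treats one toy model, with a constant proportional gain in the equation for the small scale component $v$. It leaves a large parameter region uncontrollable. They list delayed control, including its nonlinear stability, as an open problem.

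We answer their question for the general class, for linear feedback in $v$ that is independent of the small parameter $\eps$. Theorem \ref{thm:main} assigns each nondegenerate pulse to one of five cases. Three come with an explicit stabilising control, and in the other two no control of our class works. In particular, every pulse in the uncontrollable region of \cite[Theorem 1, 3(a)]{VS} can be stabilised through $v$ alone, although no pointwise control achieves this. Two further theorems concern the toy model. Theorem \ref{thm:prop} shows that the region reached by a constant gain differs from the one stated in \cite{VS}, and locates it up to a narrow strip. Theorem \ref{thm:pyr} decides when the pulse can be stabilised by constant-gain delayed differences, which do not involve its profile.

Delayed control of Gray--Scott patterns was explored in \cite{KBHS}, and a stabilising effect of delayed activator kinetics on Gierer--Meinhardt spikes was found in \cite{FWW}. On bounded domains, Patel and Biswas \cite{PB} stabilise Gray--Scott steady states by actuating one equation while measuring both components. Wang and Fridman \cite{WF} treat linear parabolic systems with two time scales, using sensors and actuators for both components. These works do not give stabilisability criteria for singular pulses.

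Several of our tools have classical origins. The slow-fast structure of the eigenvalue problem is that of \cite{DGK,DV}, and we justify it by a limit in $H^{-1}$, in the manner of the SLEP method \cite{NF}. We use a short delay in place of a time derivative, as in \cite{KHKM}, and a washout filter \cite{HLA} in place of an unknown reference state. Our obstructions are related to parity interlacing \cite{YBL} and to the odd-number limitation \cite{Nak,dWS}.

Section \ref{sec:model} describes the setting and Section \ref{sec:stab} the eigenvalue problem. The results are stated in Section \ref{sec:results}, together with the ideas behind them, and are discussed in Section \ref{sec:concl}. The appendices contain the full proofs.

\section{Model, patterns and control}\label{sec:model}

\subsection{Model}
For $x\in\R$, $\mu>0$ and $0<\eps\ll1$, consider
\begin{equation}\label{eq:general}
\begin{aligned}
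u_t&=u_{xx}-\mu u+F_1(u)+\tfrac1\eps F_2(u,v),\\
v_t&=\eps^2v_{xx}-v+G(u,v).
\end{aligned}
\end{equation}
We assume that the nonlinearities are $C^3$, that $F_1(0)=F_1'(0)=0$, and that $F_2$, $G$, $\partial_vF_2$ and $\partial_vG$ vanish at $v=0$. The toy model of \cite{VS} is the case
\begin{equation}\label{eq:toy}
\mu=1,\qquad F_1=0,\qquad F_2=\tfrac13f(u)^2T_o(u)v^2,\qquad G=f(u)v^2.
\end{equation}

\subsection{Patterns}
We regard $u$ as a function of $x$, and $v$ as a function of $\xi=x/\eps$. A \emph{singular pulse} is a family of even stationary solutions $(u_p,v_p)\in H^2\times H^2$ with the following behaviour as $\eps\to0$.
\begin{itemize}
\item[(P1)] $u_p\to u_0$ uniformly, where $u_0''=\mu u_0-F_1(u_0)$ for $x>0$, $u_0(\infty)=0$ and $u_0(0)=:u_*$.
\item[(P2)] $v_p\to w$ uniformly, where $w''-w+G(u_*,w)=0$, and $|v_p(\xi)|\le Ce^{-c|\xi|}$ with $C,c>0$ independent of $\eps$.
\item[(P3)] $-2u_0'(0^+)=\int_\R F_2(u_*,w)\dd\xi\ne0$.
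\end{itemize}
Pulses of this kind are constructed in \cite{DV}. We call the pulse \emph{monotone} if $u_0'$ has no zero in $(0,\infty)$. Our criteria are expressed through
\begin{equation}\label{eq:data}
g=\partial_uG(u_*,w),\quad h=\partial_vF_2(u_*,w),\quad
\gamma=\int_\R\partial_uF_2(u_*,w)\dd\xi,\quad
\gamma_c=-\frac{2u_0''(0^+)}{u_0'(0^+)}.
\end{equation}
Since $hw'$ is the derivative of $F_2(u_*,w)$, (P3) implies $h\not\equiv0$. The only nondegeneracy that we assume for \eqref{eq:general} is that $\gamma\neq\gamma_c$ if $g\equiv0$. In that case it says that $u_*$ is a simple root of the matching condition (P3).

We call the pulse \emph{reinforcing} if $g\not\equiv0$ and
\begin{equation}\label{eq:reinf}
g(\xi)h(\xi')\ge0\ \text{ for all }\xi,\xi',\qquad\text{or}\qquad g=ch\ \text{ for some }c>0.
\end{equation}
The first alternative describes a cooperative coupling between spike and envelope, the second a coupling of gradient type.

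In the toy model, $u_0=u_*e^{-|x|}$ and $w=\hat w/f(u_*)$, where $\hat w=\frac32\sech^2\frac\xi2$, $T_o(u_*)=u_*>0$ and $f(u_*)\ne0$. As in \cite{VS}, we take $u_*$ to be nondegenerate, that is, $T_o'(u_*)\neq1$. We set
\begin{equation}\label{eq:ab}
b=u_*\frac{f'(u_*)}{f(u_*)},\qquad a=2b+T_o'(u_*),\qquad \beta=-\frac{12}{5}\,b,
\end{equation}
so that $a=u_*\rho$ in the notation of \cite{VS}. This pulse is monotone, with $\gamma=2a$, $\gamma_c=2$ and
\begin{equation}\label{eq:gh}
g(\xi)h(\xi')=\tfrac{2b}{3}\,\hat w(\xi)^2\hat w(\xi').
\end{equation}
It is therefore reinforcing exactly when $b>0$, and $g\equiv0$ exactly when $b=0$.

\subsection{Control}
A \emph{control} is a term
\begin{equation}\label{eq:control}
L[v](t)=-\sum_{j=0}^nK_j\big(v(t-\tau_j)-v_p\big),\qquad\tau_j\ge0,
\end{equation}
added to the $v$-equation. The $K_j$ are real operators in the variable $\xi$, bounded on $L^2$ and on $H^1$. Neither they nor the delays depend on $\eps$. The control is \emph{pointwise} if each $K_j$ is multiplication by a bounded Lipschitz function of $\xi$. The feedback $\ell(v-v_p)$ of \cite{VS} linearises to the simplest example,
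\begin{equation}\label{eq:prop}
L[v]=-k(v-v_p),\qquad k=-\ell'(0)\in\R.
\end{equation}

\section{Pulse stability and the reduced eigenvalue problem}\label{sec:stab}

Put $K(\lambda)=\sum_jK_je^{-\lambda\tau_j}$. The \emph{spectrum} of the controlled pulse is the set of $\lambda$ for which
\[
\mathcal T_\eps(\lambda)\begin{pmatrix}U\\V\end{pmatrix}=
\begin{pmatrix}
(\lambda+\mu-\partial_x^2-F_1')U-\eps^{-1}\big[\partial_uF_2\,U+\partial_vF_2\,V(x/\eps)\big]\\[2pt]
(\lambda+K(\lambda)+1-\partial_\xi^2-\partial_vG)V-\partial_uG\,U(\eps\xi)
\end{pmatrix}
\]
is not invertible from $H^1\times H^2$ to $H^{-1}\times L^2$. All coefficients are evaluated on the pulse. We say that a control
\begin{itemize}
\item \emph{stabilises} the pulse if there is $\eta_0>0$ such that the spectrum lies in $\re\lambda\le-\eta_0$ for all small $\eps$;
\item \emph{stabilises it up to translation} if the controlled system is translation invariant, and the same holds apart from an algebraically simple eigenvalue at $0$;
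\item \emph{fails} if the spectrum meets $\re\lambda>0$ for all small $\eps$.
\end{itemize}
How small $\eps$ has to be may depend on the control. In the first two cases, nearby solutions of the nonlinear system converge exponentially to the pulse and to a translate of it, respectively (Lemma \ref{lem:nonlin}).

Write $\ip{\phi}{\psi}=\int_\R\phi\psi\dd\xi$ and
\[
\Ls=\partial_x^2-\mu+F_1'(u_0),\qquad\Lf=\partial_\xi^2-1+\partial_vG(u_*,w),\qquad A(\lambda)=\lambda+K(\lambda)-\Lf,
\]
and let $\lambda_0$ be the largest eigenvalue of $\Lf$. With $\delta_0$ the Dirac mass, the limit of $\mathcal T_\eps$ is
\begin{equation}\label{eq:T0}
\mathcal T_0(\lambda)\begin{pmatrix}U\\V\end{pmatrix}=
\begin{pmatrix}(\lambda-\Ls)U-\big(\gamma U(0)+\ip hV\big)\delta_0\\ A(\lambda)V-g\,U(0)\end{pmatrix}.
\end{equation}
For a monotone pulse and $\re\lambda\ge0$, let $y_\lambda$ be the decaying solution of $\Ls y=\lambda y$ on $(0,\infty)$ with $y_\lambda(0)=1$. Wherever $A(\lambda)$ is invertible, the limiting eigenvalues are the zeros of
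\begin{equation}\label{eq:ts}
t_s(\lambda)=M(\lambda)-\gamma-\Phi(\lambda),\qquad M(\lambda)=-2y_\lambda'(0),\qquad\Phi(\lambda)=\ip{h}{A(\lambda)^{-1}g}.
\end{equation}
This function plays the role of the slow transmission function of \cite{DV,VS}. The control enters it only through $\Phi$.

\section{Pulse stabilisation through feedback in $v$}\label{sec:results}

\begin{thm}\label{thm:main}
Consider a singular pulse of \eqref{eq:general}, and controls of the form \eqref{eq:control}.
\begin{enumerate}
\item If the pulse is not monotone, then every control fails.
\item If the pulse is monotone and $\gamma<\gamma_c$, then \eqref{eq:prop} stabilises it for every
\[
k>\lambda_0+\frac{\|g\|_2\|h\|_2}{\gamma_c-\gamma}.
\]
\item Let the pulse be monotone, with $\gamma\ge\gamma_c$.
\begin{enumerate}
\item If $g\not\equiv0$ and the pulse is not reinforcing, then it is stabilised by a pointwise control
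\begin{equation}\label{eq:delay}
L[v]=-k(\xi)(v-v_p)+\frac{1-\delta}{\tau}\big(v(t)-v(t-\tau)\big),
\end{equation}
for a suitable function $k$ and suitable $\delta\in(0,1)$, $\tau>0$.
\item If the pulse is reinforcing, then every pointwise control fails. However, the pulse is stabilised by
\begin{equation}\label{eq:rankone}
L[v]=-k(v-v_p)-\Gamma k^2\ip{\psi}{v-v_p}\,\phi
\end{equation}
for all sufficiently large $k$. Here $\Gamma>\gamma-\gamma_c$ is fixed, and $\phi,\psi\in C_c^\infty(\R)$ are any real functions with disjoint supports and $\ip\phi h=\ip\psi g=1$.
\item If $g\equiv0$ and $\gamma>\gamma_c$, then every control fails.
\end{enumerate}
\end{enumerate}
\end{thm}

These cases cover all nondegenerate pulses. For the toy model they give:
\begin{align*}
\text{some pointwise control stabilises the pulse}&\iff a<1\ \text{ or }\ b<0,\\
\text{some control stabilises the pulse}&\iff a<1\ \text{ or }\ b\ne0.
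\end{align*}
For $b<0$, the gain $k$ in \eqref{eq:delay} can be taken constant. The next result shows how far a constant gain reaches without the delay.

\begin{thm}\label{thm:prop}
Consider the pulse of the toy model \eqref{eq:toy} under the control \eqref{eq:prop}, and let
\[
\Theta(a)=(a-1)^2\max\Big\{2,\frac{a+1}2\Big\}.
\]
\begin{enumerate}
\item If $a<1$, or if $a=1$ and $b<0$, then every sufficiently large $k$ stabilises the pulse.
\item If $a>1$ and $\beta>1.01\,\Theta(a)$, then some $k$ stabilises the pulse.
\item If $a>1$ and $\beta<0.975\,\Theta(a)$, then there is $\eps_0>0$ such that the spectrum meets $\re\lambda>0$ for all $\eps<\eps_0$ and all $k\in\R$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:pyr}
Consider the pulse of the toy model \eqref{eq:toy}, with $T_o'(u_*)\neq1$, under the Pyragas controls
\begin{equation}\label{eq:pyr}
L[v]=\sum_{j=1}^nc_j\big(v(t-\tau_j)-v(t)\big),\qquad c_j\in\R.
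\end{equation}
If $b<0$ and $T_o'(u_*)>1$, then one of these controls stabilises the pulse up to translation. If in addition $a<1$, a single delay suffices. If $b\ge0$ or $T_o'(u_*)<1$, then every control \eqref{eq:pyr} fails.
\end{thm}

\begin{rmk}
Theorem \ref{thm:prop} agrees with statement 3 of \cite[Theorem 1]{VS}, whose proof takes $f(u_*)>0$. It contradicts statements 1 and 2.

Statement 1 asserts that no gain works when $f'(u_*)=0$. However, the fast eigenvalue $\frac54$ used there belongs to the shifted variable $\lambda+k$, and is stable for $k>\frac54$. The choice $f\equiv T_o\equiv1$ is a counterexample.

Statement 2 asserts that some gain works whenever $f'(u_*)<0$, and its proof takes $k$ large. For $a>1$, however, an eigenvalue of the limit problem tends to $a^2-1>0$ as $k\to\infty$. The choice $f=e^{(1-u)/2}$, $T_o=u^3$, $u_*=1$ gives $a=2$, $\beta=1.2$ and $\Theta=2$, so that no gain works. The numerical example of \cite{VS} has $a=2$ and $\beta=7.2$, and is covered by our statement 2.
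\end{rmk}

The proof of Theorem \ref{thm:main} rests on the fact that $\mathcal T_\eps-\mathcal T_0$ is small in norm and independent of both $\lambda$ and the control. It then remains to see which functions $\Phi$ a control can produce. A large gain makes $\Phi$ small, which suffices when $\gamma<\gamma_c$. Otherwise, $\Phi$ has to be sufficiently negative for moderate $\lambda$. In \eqref{eq:delay}, the profile $k(\xi)$ gives the spike a nearly neutral ground state that counteracts the envelope, and the delay term makes this mode respond quickly. For $g\not\equiv 0$, such a ground state exists precisely when \eqref{eq:reinf} is violated. In \eqref{eq:rankone}, the sensor $\psi$ and the actuator $\phi$ are separated, so that a very large gain hardly disturbs the spike itself.

\section{Conclusion and outlook}\label{sec:concl}

Whether a singular pulse can be stabilised by a control \eqref{eq:control} is decided by the shape of its envelope, the sign of $\gamma-\gamma_c$, and the coupling functions $g$ and $h$. No eigenvalue has to be computed to decide this.

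Some questions remain. Theorem \ref{thm:prop} leaves the strip $0.975\,\Theta\le\beta\le1.01\,\Theta$ undecided for a constant gain, although \eqref{eq:delay} stabilises the pulse there. The negative statements of Theorems \ref{thm:main} and \ref{thm:pyr} do not cover gains that diverge as $\eps\to0$. Finally, it would be interesting to extend Theorem \ref{thm:pyr} to the general class, and all three theorems to periodic pulse patterns.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{The singular limit}

Let $\mathcal X=H^1\times L^2$ and $\mathcal Y=H^{-1}\times L^2$. We measure perturbations as operators $\mathcal X\to\mathcal Y$, and inverses as operators $\mathcal Y\to\mathcal X$. If $\mathcal T$ is invertible and $\|\Delta\|\,\|\mathcal T^{-1}\|<1$, then $\mathcal T+\Delta=(I+\Delta\mathcal T^{-1})\mathcal T$ is invertible.

\begin{lem}\label{lem:limit}
Fix a control \eqref{eq:control}.
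\begin{itemize}
\item[(I)] $\mathcal T_0(\lambda)$ has a uniformly bounded inverse for $\re\lambda\ge0$, $|\lambda|\ge\Lambda$. The radius $\Lambda$ depends on the control only through a bound on $\sum_j\|K_j\|_{L^2\to L^2}$.
\item[(II)] If $\mathcal T_0(\lambda)$ is invertible whenever $\re\lambda\ge0$, then the control stabilises the pulse.
\item[(III)] If $\mathcal T_0(\lambda_*)$ is not invertible for some $\lambda_*$ with $\re\lambda_*>0$, then the control fails.
\end{itemize}
\end{lem}

\begin{proof}
The difference $\Delta_\eps=\mathcal T_\eps(\lambda)-\mathcal T_0(\lambda)$ involves neither $\lambda$ nor $K$. We first show that $\|\Delta_\eps\|\to0$. Tested against $\tilde U\in H^1$, the term with the factor $\eps^{-1}$ becomes
\[
\int_\R\big[\partial_uF_2\,U(\eps\xi)+\partial_vF_2\,V(\xi)\big]\tilde U(\eps\xi)\dd\xi .
\]
By (P1) and (P2), the first derivatives of $F_2$ and $G$ along the pulse are bounded by $Ce^{-c|\xi|}$, and converge uniformly in $\xi$ to their values at $(u_*,w)$. Also $F_1'(u_p)\to F_1'(u_0)$ uniformly. The claim follows from $\|U\|_\infty\le\|U\|_{H^1}$ and $|U(\eps\xi)-U(0)|\le|\eps\xi|^{1/2}\|U\|_{H^1}$.

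Multiplication by a continuous function that vanishes at infinity is compact from $H^1$ to $L^2$. Hence, for each $\eps\ge0$, the operator $\mathcal T_\eps(\lambda)$ is a compact perturbation of $\operatorname{diag}(\lambda+\mu-\partial_x^2,A(\lambda))$. For $\re\lambda>-\mu$, it is Fredholm of index zero if and only if $A(\lambda)$ is.

\textbf{(I)} Let $|\lambda|\to\infty$ with $\re\lambda\ge0$. Then $A(\lambda)^{-1}=O(|\lambda|^{-1})$ on $L^2$. By Fourier transformation, $(\lambda+\mu-\partial_x^2)^{-1}$ is $O(1)$ from $H^{-1}$ to $H^1$, and $O(|\lambda|^{-1/4})$ from $H^{-1}$ to $L^\infty$. The other terms of $\mathcal T_0$ are bounded from $L^\infty\times L^2$ to $\mathcal Y$, so a Neumann series applies.

\textbf{(II)} By (I) and continuity, $\mathcal T_0^{-1}$ is bounded on $\re\lambda\ge0$. Since $K$ is Lipschitz on $\re\lambda\ge-1$, we have $\|\mathcal T_\eps(\lambda-\eta)-\mathcal T_0(\lambda)\|\le\|\Delta_\eps\|+C\eta$ for $\re\lambda\ge0$ and $0\le\eta\le1$. Thus $\mathcal T_\eps(\lambda-\eta)$ is invertible for all small $\eps$ and $\eta$.

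\textbf{(III)} A point of $\re\lambda>0$ at which $A$ is not Fredholm of index zero lies in the spectrum for every $\eps$. Suppose there is no such point. By (I) and the analytic Fredholm theorem, $\mathcal T_0$ is invertible on a small circle around $\lambda_*$, say with $\|\mathcal T_0^{-1}\|\le N$. We claim that
\begin{equation}\label{eq:persist}
\|\Delta\|<\frac1{2N}\quad\Longrightarrow\quad\mathcal T_0+\Delta\ \text{ is not invertible at some point inside the circle.}
\end{equation}
Indeed, $\|(\mathcal T_0+\Delta)^{-1}\|\le2N$ on the circle. If the inverse existed on the whole disc, the maximum principle would give the same bound at $\lambda_*$, and $\mathcal T_0(\lambda_*)$ would be invertible. Now take $\Delta=\Delta_\eps$.
\end{proof}

\begin{lem}\label{lem:nonlin}
Suppose that a control stabilises the pulse, and fix a small $\eps$. Then solutions that start near the pulse in $C([-\max_j\tau_j,0];H^1\times H^1)$ converge to it exponentially. If the control stabilises the pulse up to translation, they converge exponentially to a translate.
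\end{lem}

\begin{proof}
The undelayed linear part generates an analytic semigroup on $H^1\times H^1$, and the delayed terms are bounded. By \cite[Section VI.6]{EN}, the linear delay semigroup is then eventually norm continuous, and the spectrum of its generator is the set where the characteristic operator is not invertible. By elliptic regularity, this is the spectrum defined in Section \ref{sec:stab}. For eventually norm continuous semigroups, the growth bound equals the spectral bound \cite[Corollary IV.3.11]{EN}.

The nonlinear remainder is quadratically small in $H^1\times H^1$. By Gronwall's inequality, the time-$t$ map is therefore differentiable at the pulse, with the linear semigroup as its derivative. For large $t$, this derivative has norm at most $\frac14$, so the map halves small perturbations.

In the translation invariant case, the derivative is within $\frac14$ of the projection onto the translation mode. A perturbation of small size $r$ is then mapped to within $r/2$ of a pulse translated by $O(r)$. We iterate this, using translation invariance. The successive shifts are summable.
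\end{proof}

\subsection{The slow problem}

\begin{lem}\label{lem:slow}
If the pulse is not monotone, then $\Ls$ has an odd eigenfunction with a positive eigenvalue. If it is monotone, then the following hold on $\re\lambda\ge0$.
\begin{itemize}
\item[(I)] $M$ is analytic, $M(\lambda)-2\sqrt{\mu+\lambda}$ is bounded, and $\re M(\lambda)\ge M(0)=\gamma_c$.
\item[(II)] If $A(\lambda)$ is invertible, then $\mathcal T_0(\lambda)$ is invertible if and only if $t_s(\lambda)\ne0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal L_D$ be $\Ls$ on $(0,\infty)$ with a Dirichlet condition. Its essential spectrum is $(-\infty,-\mu]$, and $-\mathcal L_D$ has the form $Q(y)=\int_0^\infty|y'|^2+(\mu-F_1'(u_0))|y|^2$. Note that $\Ls u_0'=0$ for $x>0$.

If $u_0'(x_0)=0$ with $x_0>0$, then $Q$ vanishes on $u_0'\mathbf 1_{(x_0,\infty)}\in H_0^1$. This function vanishes on an interval, so it is not an eigenfunction. Hence $\mathcal L_D$ has a positive eigenvalue, and we extend its eigenfunction oddly.

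If the pulse is monotone, then $y_0=u_0'/u_0'(0^+)>0$. A positive ground state $y$ of $\mathcal L_D$ with eigenvalue $\lambda_D$ satisfies $\lambda_D\int_0^\infty yy_0=-y'(0)<0$. So the spectrum of $\mathcal L_D$ is negative.

\textbf{(I)} With $s=\sqrt{\mu+\lambda}$, we have $y_\lambda=e^{-sx}+(\lambda-\mathcal L_D)^{-1}[F_1'(u_0)e^{-sx}]$. This is analytic in $\lambda$ and uniformly bounded in $L^2$. Green's identity gives
\[
M=2s-2\int_0^\infty F_1'(u_0)\,y_\lambda\, e^{-sx}\dd x,\qquad M=2Q(y_\lambda)+2\lambda\|y_\lambda\|_2^2 .
\]
The first formula shows that $M-2s$ is bounded. Since $Q\geq0$ on $H_0^1$, the function $y_0$ minimises $Q$ subject to $y(0)=1$. The second formula then gives $\re M\ge M(0)=-2y_0'(0)=\gamma_c$.

\textbf{(II)} The operator $\mathcal T_0(\lambda)$ is Fredholm of index zero. An element of its kernel must have $U=U(0)y_\lambda(|x|)$ and $V=U(0)A(\lambda)^{-1}g$. The remaining condition, on the coefficient of $\delta_0$, is $t_s(\lambda)U(0)=0$.
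\end{proof}

\subsection{Choosing the ground state of the spike}

\begin{lem}\label{lem:ground}
Let $g\not\equiv0$, and suppose that the pulse is not reinforcing. Then there is a smooth $\varphi>0$, equal to a multiple of $\sech\xi$ for large $|\xi|$, with $\ip\varphi g\ip\varphi h<0$.
\end{lem}

\begin{proof}
The smooth positive functions with such tails form a convex cone $\mathcal C$, whose $L^2$-closure contains all nonnegative test functions. If $g=ch$, then $c<0$, and any $\varphi\in\mathcal C$ with $\ip\varphi h\ne0$ will do.

Let $g$ and $h$ be linearly independent. The image of $\mathcal C$ under $\varphi\mapsto(\ip\varphi g,\ip\varphi h)$ is convex. It is also open, because a small multiple of any test function can be added to $\varphi$. If the product of the coordinates were nowhere negative on this image, the image would lie in the open first quadrant or in the open third quadrant. Then $g,h\ge0$ or $g,h\le0$, and the pulse would be reinforcing.
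\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:main}}

By Lemma \ref{lem:limit}, it suffices to study the invertibility of $\mathcal T_0$.

\medskip\noindent\textbf{Claim 1.}
Let $U$ be the odd eigenfunction of Lemma \ref{lem:slow}, with eigenvalue $\lambda>0$. Since $U(0)=0$, the pair $(U,0)$ lies in the kernel of $\mathcal T_0(\lambda)$ for every control.

\medskip\noindent\textbf{Claim 2.}
For $\re\lambda\ge0$, the operator $A(\lambda)$ is invertible and $|\Phi|\le\|g\|_2\|h\|_2/(k-\lambda_0)<\gamma_c-\gamma$. Hence $\re t_s>0$.

\medskip\noindent\textbf{Claim 3(a).}
Take $\varphi$ from Lemma \ref{lem:ground}, with $\|\varphi\|_2=1$, and put
\[
r=-\ip\varphi g\ip\varphi h>0,\qquad k_0=\frac{\Lf\varphi}{\varphi},\qquad k=k_0+\delta .
\]
The function $k_0$ is bounded and Lipschitz. The operator $\Lf-k_0=\partial_\xi^2-\varphi''/\varphi$ has essential spectrum $(-\infty,-1]$ and the positive eigenfunction $\varphi$. So its largest eigenvalue is $0$, and it is simple and isolated. For the control \eqref{eq:delay},
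\begin{equation}\label{eq:ztau}
A(\lambda)=z_\tau(\lambda)+\delta-(\Lf-k_0),\qquad
z_\tau(\lambda)=\lambda\Big(1-(1-\delta)\int_0^1e^{-\lambda\tau\theta}\dd\theta\Big).
\end{equation}

We first choose $\delta$, using the limiting function $z_0(\lambda)=\delta\lambda$. Splitting off the ground state in $\Phi$, and applying Lemma \ref{lem:slow}, we find for $\tau=0$ and $\re\lambda\ge0$ that
\[
\re t_s(\lambda)\ge2\re\sqrt{\mu+\lambda}+\frac r\delta\re\frac1{1+\lambda}-C,
\]
with $C$ independent of $\delta$. The first two terms are positive. The first exceeds $C$ outside a fixed bounded set, and the second exceeds $C$ on that set for all small $\delta$. Fix such a $\delta$.

For $\re\lambda\ge0$, the bracket in \eqref{eq:ztau} lies in the disc with centre $1$ and radius $1-\delta$. Therefore, for all $\tau\ge0$,
\[
\re\frac{z_\tau(\lambda)}\lambda\ge\delta,\qquad|\arg z_\tau(\lambda)|\le\frac\pi2+\arcsin(1-\delta)<\pi .
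\]
It follows that $A(\lambda)$ is invertible, and that $\Phi(\lambda)=O(|\lambda|^{-1})$ uniformly in $\tau$. So the zeros of $t_s$ in $\re\lambda\ge0$ are confined to a compact set independent of $\tau$. On this set, $z_\tau\to z_0$ uniformly as $\tau\to0$. Hence there are no zeros for small $\tau$.

\medskip\noindent\textbf{Claim 3(b), pointwise controls.}
For real $\lambda>0$, the operator $A(\lambda)=-\partial_\xi^2+q_\lambda(\xi)$ is a self-adjoint Schr\"odinger operator. The bottom $e(\lambda)$ of its spectrum is continuous in $\lambda$. Both $e(\lambda)$ and the real function $t_s(\lambda)$ tend to $+\infty$ as $\lambda\to\infty$.

Suppose first that $e>0$ on $(0,\infty)$. Choose $C>0$ with $q_\lambda\le C$ for $\lambda\le1$, and let $B=C-\partial_\xi^2$. For these $\lambda$, the operator
\[
A(\lambda)^{-1}-B^{-1}=A(\lambda)^{-1}(C-q_\lambda)B^{-1}
\]
has a nonnegative kernel. It is also positive semidefinite, because $0<A(\lambda)\le B$. Under either alternative of \eqref{eq:reinf}, we obtain $\Phi(\lambda)\ge\ip h{B^{-1}g}>0$. Since $M(0)\le\gamma$, the function $t_s$ is negative for small $\lambda>0$, and so it has a positive zero.

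Otherwise, $e$ has a largest zero $\lambda_1>0$. If $0$ is in the essential spectrum of $A(\lambda_1)$, then $\mathcal T_0(\lambda_1)$ is not Fredholm. If not, $0$ is a simple isolated eigenvalue, with a normalised eigenfunction $\varphi>0$. When $\ip\varphi h=0$, the pair $(0,\varphi)$ lies in the kernel of $\mathcal T_0(\lambda_1)$. When $\ip\varphi h\ne0$, \eqref{eq:reinf} gives $\ip\varphi g\ip\varphi h>0$, and
\[
\Phi(\lambda)=\frac{\ip\varphi g\ip\varphi h+o(1)}{e(\lambda)}\to+\infty\qquad\text{as }\lambda\downarrow\lambda_1 .
\]
Then $t_s$ has a zero in $(\lambda_1,\infty)$. In every case the control fails.

\medskip\noindent\textbf{Claim 3(b), the control \eqref{eq:rankone}.}
Suitable $\phi$ and $\psi$ exist because $g$ and $h$ are continuous and not identically zero. Put $z=\lambda+k$ and $\mathcal R=(z-\Lf)^{-1}$. For large $k$ and $\re\lambda\ge0$, we have $\|\mathcal R\|\le2/|z|$. The identity $z\mathcal R=I+\mathcal R\Lf$ shows that $\ip h{\mathcal R\phi}$ and $\ip\psi{\mathcal Rg}$ both equal $z^{-1}+O(|z|^{-2})$. As the supports are disjoint, $\ip\psi\phi=\ip\psi{\Lf\phi}=0$, and the same identity gives
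\[
\ip\psi{\mathcal R\phi}=z^{-2}\ip{\Lf\psi}{\mathcal R\Lf\phi}=O(k^{-3}).
\]
The rank-one perturbation $A(\lambda)$ of $z-\Lf$ is therefore invertible, and
\[
\Phi=\ip h{\mathcal Rg}-\frac{\Gamma k^2\ip h{\mathcal R\phi}\ip\psi{\mathcal Rg}}{1+\Gamma k^2\ip\psi{\mathcal R\phi}}
=-\frac{\Gamma k^2}{(\lambda+k)^2}+O(k^{-1}),
\]
uniformly on $\re\lambda\ge0$. Outside a fixed bounded set, $|M-\gamma|>\Gamma+1\geq|\Phi|$. On that set, $t_s\to M-\gamma+\Gamma$ uniformly as $k\to\infty$, and this limit has real part at least $\gamma_c-\gamma+\Gamma>0$. So $t_s$ has no zeros for large $k$.

\medskip\noindent\textbf{Claim 3(c).}
Since $M(0)<\gamma$ and $M(\lambda)\to\infty$, there is $\lambda>0$ with $M(\lambda)=\gamma$. As $g\equiv0$, the pair $(y_\lambda(|x|),0)$ lies in the kernel of $\mathcal T_0(\lambda)$ for every control. \qed

\section{Proofs of Theorems \ref{thm:prop} and \ref{thm:pyr}}

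\subsection{Spectral decomposition}

In the toy model, $M=2s$ with $s=\sqrt{1+\lambda}$. The operator $\Lf=\partial_\xi^2-1+2\hat w$ has spectrum $\{\frac54,0,-\frac34\}\cup(-\infty,-1]$. The eigenvalue $0$ has the odd eigenfunction $\hat w'$, and the eigenvalue $\frac54$ has the normalised eigenfunction $\psi_0=\frac14\sqrt{15/2}\,\sech^3\frac\xi2$; see \cite{VD,VS}. All controls below have constant gains, so $A(\lambda)=z-\Lf$ with the scalar $z=\lambda+K(\lambda)$. We write $\zeta=z-\frac54$.

\begin{lem}\label{lem:toy}
There is a positive measure $\sigma$ on $[2,\infty)$, of mass $\kappa<\frac1{60}$, such that
\[
Y(\zeta)=1+\int\frac{\theta\dd\sigma(\theta)}{\zeta+\theta},\qquad E(\lambda,z)=(s-a)\zeta+\beta Y(\zeta)
\]
have the following properties.
\begin{itemize}
\item[(I)] For $\re\lambda\ge0$ and $z\notin(-\infty,0]$, the operator $\mathcal T_0(\lambda)$ is invertible if and only if $E(\lambda,z)\ne0$. For $z=0$, the same holds on even functions, while the odd kernel is spanned by $(0,\hat w')$.
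\item[(II)] $Y(-\frac54)=\frac{25}{24}$, and $E(0,0)=\frac54\big(T_o'(u_*)-1\big)$.
\item[(III)] For $\re z\ge0$ and $\zeta\ne0$, we have $\im(Y/\zeta)=-W\im\zeta$, and $(Y/\zeta)'=-W$ if $\zeta$ is real, where
\[
W=\frac{1+\kappa}{|\zeta|^2}-\int\frac{\dd\sigma(\theta)}{|\zeta+\theta|^2}>0 .
\]
\end{itemize}
\end{lem}

\begin{proof}
By \eqref{eq:gh}, $\Phi=\frac{2b}3R(z)$ with $R(z)=\ip{\hat w}{(z-\Lf)^{-1}\hat w^2}$. Let $\nu$ be the spectral measure of $\Lf$ for the vector $\hat w$. It has no mass at $0$, since $\hat w$ is even. From $\Lf\hat w=\hat w^2$ we get
\[
R(z)=\int\frac{t\dd\nu(t)}{z-t},\qquad\int t\dd\nu=\int_\R\hat w^3=\frac{36}5,\qquad R(0)=-\int_\R\hat w^2=-6 .
\]
Let $\sigma$ be the image of $\frac5{36}|t|\dd\nu(t)$, restricted to $t\le-\frac34$, under $\theta=\frac54-t$. Then $\zeta R=\frac{36}5Y$, so that $t_s=2E/\zeta$. Since $\ip{\psi_0}{\hat w}=\frac{9\pi}{32}\sqrt{15/2}$,
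\[
\kappa=\frac5{36}\cdot\frac54\ip{\psi_0}{\hat w}^2-1=\frac{3375\pi^2}{32768}-1=0.01653\ldots<\frac1{60}.
\]

\textbf{(I)} For $z\neq\frac54$, this is Lemma \ref{lem:slow}(II), whose proof also applies on even functions at $z=0$. On odd functions, $\mathcal T_0$ is diagonal, and its first entry is invertible. Let $z=\frac54$, so that $E=\beta Y(0)$. If $b=0$, the second row of \eqref{eq:T0} is not onto. If $b\ne0$, then $\ip{\psi_0}g\ip{\psi_0}h\ne0$. For an element of the kernel, the second row then forces $U(0)=0$ and $V\in\mathbb C\psi_0$, and the first row forces $U=0$ and $V=0$.

\textbf{(II)} This follows from $R(0)=-6$ and \eqref{eq:ab}.

\textbf{(III)} We have $Y/\zeta=(1+\kappa)/\zeta-\int(\zeta+\theta)^{-1}\dd\sigma$. Moreover, $|\zeta+\theta|\ge\frac35|\zeta|$ for $\re\zeta\ge-\frac54$ and $\theta\ge2$, so $W>0$.
\end{proof}

\subsection{Results on proportional feedback control}

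For the control \eqref{eq:prop}, $\zeta=\lambda+m$ with $m=k-\frac54$. We abbreviate $E(\lambda)=E(\lambda,\lambda+k)$. For $k\ge0$, the zeros of $E$ in $\re\lambda\ge0$ are bounded, locally uniformly in $(a,\beta,m)$. Their number can thus change only through the imaginary axis, which we examine first.

Let $\beta>0$, $k\ge0$ and $E(i\omega)=0$ with $\omega>0$. Write $s=p+iq$, so that $p>1$, $q^2=p^2-1$ and $\omega=2pq$. Put $d=m/(2p)$, so that $\zeta=2p(d+iq)$, and let
\[
I_1=\int\frac{\theta\dd\sigma}{|\zeta+\theta|^2},\qquad I_2=\int\frac{\theta\dd\sigma}{(m+\theta)|\zeta+\theta|^2}.
\]
The relations $\im E(i\omega)=0$, $\im(E(i\omega)/\zeta)=0$ and $E(0)=E(0)-\re E(i\omega)$ read
\begin{gather}
a=p+d-\beta I_1,\qquad 2p\beta W=1,\label{eq:hopf}\\
E(0)=2p(p-1)\big[(p+1)(1+2p\beta I_2)-d\big].\label{eq:hopf0}
\end{gather}
A multiple zero at $\lambda=0$ with $m>0$ also satisfies \eqref{eq:hopf}, with $p=1$ and $q=0$.

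\begin{lem}\label{lem:critical}
Let $a>1$, $\beta>0$ and $k\ge0$. Suppose either that $E(0)\ge0$ and $E(i\omega)=0$ for some $\omega>0$, or that $E(0)=E'(0)=0$ and $E''(0)\ge0$. Then $\beta>0.975\,\Theta(a)$.
\end{lem}

\begin{proof}
In the second case, $E(0)=0$ forces $m>0$, and $\frac12E''(0)=\frac12-\frac m8+\beta I_2$. Together with \eqref{eq:hopf0}, this shows that $d\le(p+1)(1+2p\beta I_2)$ in both cases. If $m>0$, then $I_2\le\kappa/|\zeta|^2\le\kappa W$, and \eqref{eq:hopf} gives
\[
d\le(1+\kappa)(p+1).
\]
This inequality is trivial if $m\le0$. As $a\le p+d$, it implies $\max\{2,\frac{a+1}2\}\le(1+\frac\kappa2)(p+1)$. Next, the Cauchy--Schwarz inequality and \eqref{eq:hopf} yield
\[
(a-1)^2\le(d+p-1)^2\le(d^2+q^2)\Big(1+\frac{p-1}{p+1}\Big)=\frac{|\zeta|^2}{2p(p+1)}\le\frac{(1+\kappa)\beta}{p+1}.
\]
Hence $\Theta(a)\le(1+\kappa)(1+\frac\kappa2)\beta<\beta/0.975$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
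For $a>1$ and $\beta\ge0$, the value $E(0)=(1-a)m+\beta Y(m)$ decreases strictly in $m\geq-\frac54$. It has a unique zero $m_0(\beta)\ge0$, which is continuous in $\beta$.

\medskip\noindent\textbf{Claim 1.}
For $a<1$, this is Theorem \ref{thm:main}(2). Let $a=1$ and $\beta>0$. Zeros of $E/\zeta=s-1+\beta Y/\zeta$ in $\re\lambda\ge0$ must tend to $0$ as $m\to\infty$. But there $\re(s-1)\ge0$ and $\re(Y/\zeta)>0$ for large $m$, so no such zeros exist.

\medskip\noindent\textbf{Claim 2.}
Fix $m=m_0(\beta)$. Since $Y(m)\geq1$,
\begin{equation}\label{eq:mlarge}
m\geq\frac\beta{a-1}>1.01\max\Big\{2(a-1),\frac{a^2-1}2\Big\}.
\end{equation}
Keeping $m$ fixed, replace $(a,\beta)$ by $\tilde a\in[1,a]$ and $\tilde\beta=(\tilde a-1)m/Y(m)$. Along this path $E(0)=0$. At $\tilde a=1$ we have $E=(s-1)(\lambda+m)$, whose only zero in $\re\lambda\ge0$ is a simple one at the origin.

On the imaginary axis $I_1\le\kappa/(4m)$, so $\tilde a+\tilde\beta I_1\le\bar a:=1+(1+\frac\kappa4)(a-1)$. By \eqref{eq:mlarge}, $E'(0)\ge\frac m2+1-\bar a>0$ along the path. A zero $i\omega$ with $\omega>0$ would give $d-p\ge1$ by \eqref{eq:hopf0}, and $d+p\le\bar a$ by \eqref{eq:hopf}. Then
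\[
m=\frac{(d+p)^2-(d-p)^2}2\le\frac{\bar a^2-1}2\le\Big(1+\frac\kappa4\Big)^2\,\frac{a^2-1}2,
\]
which contradicts \eqref{eq:mlarge}. So at $\tilde a=a$, the origin is still the only zero in $\re\lambda\ge0$, and $E'(0)>0$. A slight decrease of $m$ makes $E(0)$ positive and moves this zero to the left. As $k>0$, Lemmas \ref{lem:toy} and \ref{lem:limit} show that this gain stabilises the pulse.

\medskip\noindent\textbf{Claim 3.}
We first show that for each $k$, the operator $\mathcal T_0$ is not invertible at some point of $\re\lambda>0$. For $b\ge0$, this was shown in the proof of Theorem \ref{thm:main}. For $k<0$, take $\lambda=-k$, where $z=0$.

For the remaining cases, consider the connected set
\[
\big\{(\beta,m):\ 0\le\beta<0.975\,\Theta(a),\ -\tfrac54\le m<m_0(\beta)\big\}.
\]
For $\beta=0$, the zeros of $E$ are $a^2-1>0$ and $-m>0$. For $\beta>0$, we have $E(0)>0$, and Lemma \ref{lem:critical} excludes imaginary zeros. So $E$ has two zeros in $\re\lambda>0$ throughout this set.

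If $E$ is negative somewhere on $[0,\infty)$, it has a positive zero. This covers $m>m_0$. If $m=m_0$ and $E\geq0$ on $[0,\infty)$, then by Lemma \ref{lem:critical} the zero at the origin is simple, and there is no other imaginary zero. At least one of the two unstable zeros therefore remains in $\re\lambda>0$ as $m\uparrow m_0$.

It remains to choose $\eps_0$ independently of $k$. For $k<-1$, the operator $A(\lambda)$ is not Fredholm at $\lambda=-1-k>0$, so every $\eps$ will do. As $k\to\infty$, we have $\|A(\lambda)^{-1}\|\to0$ and $t_s\to2(s-a)$. Fix a small circle around $a^2-1$. For all $k$ above some $k_1$, elimination of $V$ bounds $\mathcal T_0^{-1}$ uniformly on this circle, and Rouch\'e's theorem gives a zero of $t_s$ inside it. Thus \eqref{eq:persist} provides one $\eps_0$ for all $k\ge k_1$. Finally, \eqref{eq:persist} also absorbs small changes of $k$, so compactness covers $k\in[-1,k_1]$.
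\end{proof}

\subsection{Results on delayed feedback control}

\begin{proof}[Proof of Theorem \ref{thm:pyr}]
Here $z(\lambda)=\lambda+\sum_jc_j(1-e^{-\lambda\tau_j})$, and $z(0)=0$.

\medskip\noindent\textbf{Failure.}
If $b\ge0$ and $T_o'(u_*)>1$, then $a>1$, and Theorem \ref{thm:main}(3b) or (3c) applies. Let $T_o'(u_*)<1$. If $z$ has a positive zero, then $\mathcal T_0$ has a kernel there. Otherwise $z>0$ on $(0,\infty)$, and $E(\lambda,z(\lambda))$ runs from $E(0,0)<0$ to $+\infty$, so it has a positive zero. In both cases the control fails.

\medskip\noindent\textbf{A sufficient condition.}
From now on, let $b<0$ and $T_o'(u_*)>1$. It suffices to find a control \eqref{eq:pyr} such that
\begin{equation}\label{eq:goal}
z'(0)\ne0,\qquad\mathcal T_0(\lambda)\text{ is invertible for }\re\lambda\ge0,\ \lambda\ne0 .
\end{equation}
Indeed, $E(0,0)\ne0$, so by Lemma \ref{lem:toy}(I) the origin is then a characteristic value of $\mathcal T_0$ of multiplicity one. By the operator Rouch\'e theorem \cite{GS}, the total multiplicity of an analytic Fredholm family inside a circle, on which it is invertible, is unchanged by sufficiently small analytic perturbations. So $\mathcal T_\eps$ has exactly one characteristic value in a small fixed disc around $0$, and it is simple. Translation invariance places it at $0$. Outside the disc, the proof of Lemma \ref{lem:limit}(II) applies.

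We also need the zeros of $E(0,\cdot)$ in $\re z\ge0$. They solve $\beta Y/\zeta=a-1$, so they are real by Lemma \ref{lem:toy}(III). For $-\frac54\le\zeta<0$, parts (II) and (III) give $\beta Y/\zeta\le2b<a-1$. For $\zeta>0$, we have $\beta Y/\zeta\geq\beta/\zeta$. Hence
\begin{equation}\label{eq:static}
E(0,z)=0,\ \re z\ge0\quad\Longrightarrow\quad a>1\ \text{ and }\ z\ge\frac54+\frac\beta{a-1}.
\end{equation}

\medskip\noindent\textbf{One delay, for $a<1$.}
Since $|s-a|\ge1-a$, all zeros of $E(\lambda,z)$ with $\re\lambda\ge0$ and $\re z\ge0$ satisfy $|z|\le C$. By \eqref{eq:static} and compactness, they also satisfy $|\lambda|\ge c>0$. Choose $N>0$ with $(1+N)c>2C$, and take one delay $\tau$ with gain $N/\tau$. Then
\[
z(\lambda)=\lambda\,\chi(\lambda\tau),\qquad\chi(y)=1+N\,\frac{1-e^{-y}}y .
\]
For $\re\lambda\ge0$ we have $\re z\ge0$, with equality only if $e^{-\lambda\tau}=1$, in which case $z=\lambda$. So $\chi$ has no zeros in the closed right half-plane. As $\chi\to1$ at infinity, $|\chi|\ge c_N>0$ there. Any zero of $E(\lambda,z(\lambda))$ thus has $c\le|\lambda|\le C/c_N$. For small $\tau$, this gives $|z|\ge\frac12(1+N)c>C$, a contradiction. This proves \eqref{eq:goal}.

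\medskip\noindent\textbf{Several delays, for $a\ge1$.}
As $b<0$, the proof of Theorem \ref{thm:main}(3a) applies with $\varphi=\psi_0$ and $k_0=\frac54$. Take $\delta$ so small that also $(a-1)\delta<\beta$, and fix the resulting $\tau$ and $k=\frac54+\delta$. By \eqref{eq:static}, $E(0,\cdot)$ has no zero in the closed disc $D$ with diameter $[0,k]$. For the control \eqref{eq:delay}, the inverse $\mathcal T_0^{-1}$ is bounded on $\re\lambda\ge0$. Hence there is $\eta>0$ such that $\mathcal T_0(\lambda)$ stays invertible whenever $|z-z_\tau(\lambda)-k|\le\eta$.

For $\alpha>0$, consider the washout approximation
\[
\tilde z(\lambda)=z_\tau(\lambda)+k\Big(1-\frac\alpha{\lambda+\alpha}\Big).
\]
On $\re\lambda\ge0$ we have $\re(\tilde z/\lambda)\ge\delta$, so $\tilde z\notin(-\infty,0]$ for $\lambda\ne0$. If $|\lambda|\ge k\alpha/\eta$, then $E(\lambda,\tilde z)\ne0$ by the choice of $\eta$. If $|\lambda|\le k\alpha/\eta$, then $(\lambda,\tilde z)$ is within $O(\alpha)$ of $\{0\}\times D$, because $k\lambda/(\lambda+\alpha)\in D$. For small $\alpha$, it follows that $E(\lambda,\tilde z(\lambda))\ne0$ on all of $\re\lambda\ge0$.

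Finally, replace $\alpha/(\lambda+\alpha)$ by $P(\lambda)=\sum_{j=1}^np_je^{-\lambda j\theta}$, where the weights $p_j$ are proportional to $e^{-\alpha j\theta}$ and sum to one. These are truncated geometric weights, as in extended delayed feedback \cite{SSG}. The function $z=z_\tau+k(1-P)$ belongs to a control \eqref{eq:pyr}, whose gains have an absolute sum independent of $n$ and $\theta$. By Lemma \ref{lem:limit}(I), only a fixed compact set of $\lambda$ needs to be considered. As $\theta\to0$ and $n\theta\to\infty$, the Riemann sums $P$ converge to $\alpha/(\lambda+\alpha)$ locally uniformly on $\re\lambda>-\alpha$. By analyticity, also $z/\lambda\to\tilde z/\lambda$ locally uniformly. The conditions $\re(z/\lambda)>0$ and $E(\lambda,z(\lambda))\ne0$ therefore persist on the compact set, which proves \eqref{eq:goal}.
\end{proof}

\end{document}
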